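# Approximate full-conformal prediction at the price of polylogarithmically many observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximations to full-conformal prediction are motivated by the information lost when data are withheld for calibration. We study how small this loss can be made. Take any rule that forecasts a conditional quantile from $n-J$ observations, with $J$ of order $\log^4 n$. We prove that some rule using $n$ observations has coverage at least $1-\alpha$ under every exchangeable law, and has pinball risk at most $O(1/n)$ above that of the first rule. The risk bound holds simultaneously over a nonparametric class of distributions with analytic conditional densities, which includes bounded regression functions with Gaussian noise. Nothing is assumed about the first rule. We also prove three lower bounds. The term $1/n$ is unavoidable. Data splitting needs $J$ of order $n$ to reach it. Without smoothness of the densities, every method with this coverage guarantee needs $J$ at least of order $n^{1/3}$. The upper bound is an existence result and does not give an efficient algorithm.

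**Keywords:** conformal prediction, data splitting, local stability, thickness, complete class

## 1. State of the art

Conformal prediction (Vovk et al., 2005) turns a predictor into a region that contains the next response with probability at least $1-\alpha$ whenever the data are exchangeable. The split version (Papadopoulos et al., 2002) withholds part of the sample from training. The full version trains on all of it, but refits for each candidate response. The jackknife+ (Barber et al., 2021) avoids both drawbacks, with the weaker guarantee $1-2\alpha$.

One line of work encloses the full-conformal region in a simpler one by means of stability bounds (Ndiaye, 2022; Lee and Zhang, 2025). Our starting point is Razafindrakoto, Celisse and Lacaille (2026). They make these bounds local and measure the error of the enclosure by a volume, its *thickness*. In a reproducing kernel Hilbert space (RKHS), they obtain smaller thickness for smoother losses. Their aim is to avoid the loss of information caused by splitting. However, the learner must be stable, and they return to a split once the regularization parameter is chosen from the data.

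Another line of work asks what coverage costs statistically. Burnaev and Vovk (2014) show that conformalizing Bayesian ridge regression in fixed dimension moves its endpoints by $O(n^{-1/2})$. Lei et al. (2018) compare conformal and oracle regions for stable learners. Hoff (2023) identifies the best conformal region for a given prior, and Tibshirani et al. (2026) do so for a given distribution. Das et al. (2026) optimize the splitting ratio, and their expansions contain a term of order $1/J$ when $J$ observations are withheld. These results concern particular learners, a single prior or distribution, or splitting itself.

The present work asks **how many additional observations a method with guaranteed coverage needs in order to match an arbitrary method, at all distributions at once**. For an excess risk of $O(1/n)$, which is the best possible, we obtain the following.

| Methods | Conditional densities | Additional observations |
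|---|---|---|
| Built from full-conformal enclosures | analytic | $O(\log^4 n)$ suffice (Theorem 6) |
| Data splitting | Gaussian | $\Omega(n)$ needed (Theorem 9) |
| All valid methods | bounded above and below | $\Omega(n^{1/3})$ needed (Theorem 10) |

Section 2 fixes the framework. Section 3 adapts the enclosure of Razafindrakoto et al. (2026) to Bayes predictors. Section 4 shows that, for smooth densities, a Bayes predictor can be unstable only while it is learning. Within any short range of sample sizes there is then one at which the progress already made pays for the enclosure. The duality argument of Wald (1950) and Le Cam (1955) removes the prior. Section 5 gives the lower bounds, and Section 6 returns to kernel methods.

## 2. Conformal prediction

### 2.1 Prediction limits and their risk

Fix $\alpha\in(0,1)$ and put $\tau=1-\alpha$. The observations $Z_i=(X_i,Y_i)$ and the test point $(X,Y)$ lie in $\mathcal X\times\mathbb R$, where $\mathcal X$ is a standard Borel space. We work with regions $(-\infty,T]$. Two-sided intervals are treated in Corollary 7.

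**Definition 1.** A *limit of size $k$* is a possibly randomized statistic $T=T(Z_1,\dots,Z_k,X)\in[-\infty,\infty]$. It is *valid* if $\mathbb P[Y\le T]\ge\tau$ whenever $Z_1,\dots,Z_k,(X,Y)$ are exchangeable. When these points are i.i.d. with law $P$, its *risk* is
$$R_P(T)=\mathbb E\,\rho(Y,T),\qquad \rho(y,t)=\tau(y-t)_++\alpha(t-y)_+ .$$

A valid limit of size $k$ is also a valid limit of any larger size, since observations may be ignored. A random choice among valid limits, made independently of the data, is valid.

### 2.2 Conditional densities

The following assumption is used only to bound risks, never for coverage. Fix a $\sigma$-finite measure $\mu$ on $\mathcal X$ and a constant $c\ge2$. We consider distributions whose covariate law has a $\mu$-density, and write $p(\cdot|x)$ and $F(\cdot|x)$ for the conditional density and distribution function of $Y$.

**Assumption (BdD).** For every $x$, we have $p(\cdot|x)\le c$ on $\mathbb R$, $p(\cdot|x)\ge1/c$ on $[0,1]$, and
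$$F(0|x)\le\tau-1/c,\qquad F(1|x)\ge\tau+1/c,\qquad \int|y|\,p(y|x)\,dy\le c .$$

The window $[0,1]$ is a choice of units. Throughout, $C$ denotes a large constant that depends only on $(\alpha,c)$ and may change between occurrences.

Mixtures preserve (BdD). If $F$ satisfies it, its $\tau$-quantile $t$ lies in $[h_0,1-h_0]$, where $h_0=c^{-2}$. Predicting $t'$ instead of $t$ increases the expected loss by $\int_t^{t'}(F-\tau)$, and
$$C^{-1}\big(|t'-t|\wedge1\big)^2\ \le\ \int_t^{t'}(F-\tau)\ \le\ C\big((t'\wedge1)-t\big)^2+(t'-1)_+ . \tag{1}$$

## 3. Designing an enclosure from local stability

### 3.1 Approximate full-conformal limit

Let $t(x;S)\in[0,1]$ be a predictor that is symmetric in its training set $S$. Write $D=\{Z_1,\dots,Z_k\}$ with $k\ge1/\alpha$, let $D_{-i}$ be $D$ without $Z_i$, and put $j=\lceil\tau(k+1)\rceil$. Let $[v]$ denote the projection of $v$ onto $[0,1]$. We use the score
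$$s(y,t)=\begin{cases}y-1,&y<0,\\ y-t,&0\le y\le1,\\ y,&y>1.\end{cases}$$
The full-conformal region consists of the $y$ for which $s(y,t(X;D))$ is at most the $j$th smallest of
$$s\big(Y_i,\ t(X_i;D_{-i}\cup\{(X,y)\})\big),\qquad 1\le i\le k .$$
It has coverage at least $\tau$ under exchangeability (Vovk et al., 2005).

**Definition 2.** Put $u_i(x)=\inf_{y\in[0,1]}t(x;D_{-i}\cup\{(X,y)\})$, and let $\hat q$ be the $j$th smallest of the scores $s(Y_i,u_i(X_i))$. The *enclosure* is
$$T^{\rm up}_k=[\,t(X;D)+\hat q\,]\quad\text{if }\hat q\le1,\qquad T^{\rm up}_k=\hat q\quad\text{otherwise}.$$

**Lemma 3.** *The full-conformal region is contained in $(-\infty,T_k^{\rm up}]$. Hence $T_k^{\rm up}$ is valid.*

See Appendix A.1 for the proof.

### 3.2 Application to Bayes predictors

Let $(P_\theta)$ be a finite family satisfying (BdD), with conditional densities continuous in $y$. Draw $\theta$ from a prior $\pi$, and then draw all points i.i.d. from $P_\theta$. Write $R_\pi=\sum_\theta\pi_\theta R_{P_\theta}$.

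Let $t(x;S)$ be the $\tau$-quantile of the predictive law of $Y$ given $S$ and $X=x$. Where all likelihoods vanish, the prior weights are used. This predictor minimizes $R_\pi$ among all limits of size $|S|$. Its risk at size $k$ is denoted by $r_k$, and $r_k$ is nonincreasing.

Take a sample $W$ of size $k-2$, a covariate $X$, and two further points $(X',Y')$ and $(X'',Y'')$. The *local stability* is
$$\gamma_k=\mathbb E\,\sup_S\,\big|t(X;W\cup S)-t(X;W)\big|^2 . \tag{2}$$
Here $S$ ranges over the sets $\{(X',y')\}$ and $\{(X',y'),(X'',y'')\}$ with $y'\in[0,1]\cup\{Y'\}$ and $y''\in[0,1]\cup\{Y''\}$. Thus $\gamma_k$ is a worst case over candidate responses and an average over everything else.

**Proposition 4.** *For $k\ge C$,*
$$R_\pi(T_k^{\rm up})\le r_k+C\big(k^{-1}+\gamma_k\log k\big).$$

The proof is in Appendix A.2. What matters below is that the bound is linear in $\gamma_k$, although ranks are discontinuous functions of the predictions.

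## 4. Designing a valid limit from very smooth densities

### 4.1 Stability bound

**Assumption (AnD).** For all $x$, $y$ and all integers $m\ge0$,
$$|\partial_y^mp(y|x)|\le c^{m+1}m!,\qquad\text{and}\qquad \int|\partial_yp(y|x)|\,dy\le c .$$

Let $\mathcal P_c$ be the class of distributions satisfying (BdD) and (AnD).

After a change of units, and for a suitable $c$, this class contains all models $Y=V+\varsigma\varepsilon$ with $|V|\le b$ and $1/b\le\varsigma\le b$. The dependence among $X$, $V$ and $\varsigma$ is arbitrary. The independent noise $\varepsilon$ may be Gaussian, logistic, or Student with finite mean. It may also have density proportional to $e^{-\ell}$, where $\ell$ is the logcosh, pseudo-Huber or smoothed-pinball loss. Each of these densities is positive and unimodal, and has a bounded analytic extension to a complex strip, so Cauchy's estimates give (AnD). No regularity in $x$ is required.

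**Proposition 5.** *If the family $(P_\theta)$ lies in $\mathcal P_c$, then for every integer $m\ge1$,*
$$\gamma_k\le Cm^2\big(r_{k-2}-r_k+e^{-2m}\big).$$

The proof is in Appendix B.1. Smoothness prevents the influence of a response from being concentrated on a narrow range of its values.

### 4.2 Comparison with an arbitrary predictor

**Theorem 6 (Main result).** *Let $n\ge C$ and $C\log^4n\le J\le n$. For every limit $A$ of size $n-J$, there is a valid limit $T$ of size $n$ such that*
$$R_P(T)\le R_P(A)+\frac Cn\qquad\text{for all }P\in\mathcal P_c .$$

The proof is in Appendix B.2. The limit $A$ need not be stable, symmetric, consistent or calibrated. The constant does not depend on $A$, $\mathcal X$ or $\mu$. No prior appears in the statement, and one limit $T$ serves for every $P$. In particular, $T$ inherits any adaptivity of $A$.

If the derivative bounds in (AnD) hold only up to a fixed order $m\ge2$, the same proof gives the conclusion for $J\ge C(n\log n)^{1/m}\log^2n$, with constants that also depend on $m$.

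The interval score of $[l,u]$ (Gneiting and Raftery, 2007) is its length plus $2/\alpha$ times its distance to $Y$.

**Corollary 7.** *Let $n$ and $J$ be as in Theorem 6.*

1. *Over any subclass of $\mathcal P_c$, the minimax excess risk of valid limits of size $n$ is at most that of unconstrained limits of size $n-J$, plus $C/n$.*
2. *Require (BdD) at both quantile levels $\alpha/2$ and $1-\alpha/2$. For every interval forecaster using $n-J$ observations, there is one using $n$ observations whose coverage is at least $1-\alpha$ under exchangeability, and whose expected interval score is larger by at most $C/n$ throughout the class.*

The first statement is immediate. For the second, apply Theorem 6 to each endpoint with $\alpha/2$ in place of $\alpha$, reflecting the responses for the lower one. The interval score is $2/\alpha$ times the sum of the two pinball losses. If the endpoints cross, exchanging them neither lowers the coverage nor raises this sum.

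## 5. Assessing the sharpness of the result

In this section the constants depend only on $\alpha$. A *Gaussian model* is a distribution with $Y=f(X)+\varepsilon$, where $|f|\le1$ and $\varepsilon$ is standard normal and independent of $X$.

### 5.1 The additive term

**Proposition 8.** *Let $P$ be a Gaussian model and let $A$ be its conditional $\tau$-quantile, viewed as a limit of size $0$. Every limit $T$ of size $n$ that has coverage at least $\tau$ under all i.i.d. laws satisfies $R_P(T)\ge R_P(A)+1/(Cn)$.*

The proof is in Appendix C.1. Thus no choice of $J$ improves the order of the additive term in Theorem 6.

### 5.2 Data splitting

Divide the sample into a training part $D_{\rm tr}$ and $m$ calibration points. We call $T$ a *split limit* if two conditions hold.

- $T=\Psi(D_{\rm tr},X,q)$, where $\Psi$ is nondecreasing in $q$, and $q$ is a possibly randomized scalar statistic of the $n$ observations.
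- For each fixed $D_{\rm tr}$, the coverage is at least $\tau$ whenever the calibration and test points are i.i.d.

Any randomness used in training is included in $D_{\rm tr}$. The upper end of a split-conformal region is a split limit, whatever the learner, the score and the splitting ratio.

**Theorem 9.** *Let $n\ge C$ and $0\le J\le n$. There are a finite covariate space and a limit $A$ of size $n-J$ such that every split limit $T$ of size $n$ satisfies*
$$R_P(T)\ge R_P(A)+\frac1{C(J+\sqrt n)}$$
*for some Gaussian model $P$.*

The proof is in Appendix C.2. For $J$ of order $\log^4n$, splitting loses at least order $n^{-1/2}$ on these models, while Theorem 6 loses $O(1/n)$.

### 5.3 Non-smooth densities

**Theorem 10.** *Let $n\ge C$ and $0\le J\le\sqrt n$. There are a finite family of distributions, with conditional densities supported on $[0,1]$ and lying between $1/2$ and $3/2$ there, and a limit $A$ of size $n-J$, such that every valid limit $T$ of size $n$ satisfies*
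$$R_P(T)\ge R_P(A)+\frac1{C(J+1)^{3/2}\sqrt n}$$
*for some $P$ in the family.*

The proof is in Appendix C.3. It uses validity under exchangeable laws that are not i.i.d. The family satisfies (BdD), so (AnD) cannot be dropped from Theorem 6. In the example, almost all the information comes from responses lying just above the predicted quantile.

## 6. Practical considerations

### 6.1 Choice of regularization parameter

Let $A_k$ be a kernel predictor of size $k$ whose kernel, loss and regularization parameter are selected from its training data in any way. Theorem 6 applies to it without a stability analysis.

Suppose that, at some $P\in\mathcal P_c$, its learning curve is $R_P(A_k)=a+bk^{-\beta}+O(1/k)$ with $\beta>0$. Then $O(\log^4n)$ observations are worth only $O(1/n)$ in risk, so
$$R_P(T)\le R_P(A_n)+O(1/n).$$
In this case coverage and data-driven tuning can be combined at the same sample size, at the cost of estimating one real parameter.

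### 6.2 Limitations

The enclosure of a given Bayes predictor is explicit. The limit in Theorem 6, however, comes from mixing such enclosures and applying a compactness argument. We do not know how to compute it efficiently from $A$.

Our criteria are the pinball risk and the interval score. Length alone would not be meaningful, since $A$ may fail to cover. We do not claim that the exponents $4$ and $1/3$ are optimal, and we do not know whether Lipschitz densities already permit a polylogarithmic $J$.

## Appendix A. General case

### A.1 Proof of Lemma 3

Let $y$ belong to the full-conformal region. If $y<0$, then $y\le T_k^{\rm up}$ because $T_k^{\rm up}\ge0$.

If $y\in[0,1]$, the $i$th training score is at most $s(Y_i,u_i(X_i))$. Hence $y-t(X;D)\le\hat q$, which gives $y\le T_k^{\rm up}$.

If $y>1$, the $j$th smallest training score is at least $y>1$. The scores above $1$ are exactly the responses above $1$, whatever the predictions are. This order statistic therefore equals $\hat q=T^{\rm up}_k$. ∎

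### A.2 Proof of Proposition 4

Put $\Gamma=k^{-1}+\gamma_k$ and $W=\{Z_3,\dots,Z_k\}$. For $|h|\le1$, define
$$B_i(h)=\mathbf 1\{Y_i\le[u_i(X_i)+h]\},\qquad m_i(h)=\mathbb E[B_i(h)\mid\theta,D_{-i},X],$$
$$N(h)=\frac1k\sum_{i=1}^kB_i(h),\qquad G(h)=\int F_\theta\big([t(x;D)+h]\,\big|\,x\big)\,P_{\theta,X}(dx).$$
Almost surely, $N(h)$ is the fraction of the scores $s(Y_i,u_i(X_i))$ that are at most $h$.

*Step 1: centering.* We have $|m_1(h)-G(h)|\le c\int|u_1(x)-t(x;D)|\,P_{\theta,X}(dx)$. Comparing both predictions with $t(x;W)$ and using (2) gives
$$\mathbb E\,(m_i(h)-G(h))^2\le4c^2\gamma_k. \tag{3}$$

*Step 2: pairs.* Put $E_i(h)=B_i(h)-m_i(h)$. We claim that, for all $h,h'$,
$$|\mathbb E[E_1(h)E_2(h')]|\le16c^2\gamma_k. \tag{4}$$
Drop the arguments $h,h'$ and let $\mathcal G=\sigma(\theta,W,X)$. For $i=1,2$, define $B_i^0$ and $E_i^0$ with $t(\cdot\,;W)$ in place of $u_i$.

The variable $E_2^0$ is a function of $(\mathcal G,Z_2)$, and given these, both $E_1$ and $E_1^0$ are centered. The same holds with the indices exchanged. As in classical leave-one-out analyses (Rogers and Wagner, 1978; Bayle et al., 2020), it follows that
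$$\mathbb E[E_1E_2]=\mathbb E[(E_1-E_1^0)(E_2-E_2^0)]=\mathbb E[(a_1-\bar a_1)(a_2-\bar a_2)].$$
Here $a_i=B_i-B_i^0$, $\bar a_1=\mathbb E[a_1|\mathcal G,Z_2]$ and $\bar a_2=\mathbb E[a_2|\mathcal G,Z_1]$.

Let
$$\Delta_1=\sup_{y_2\in[0,1]\cup\{Y_2\},\ y\in[0,1]}\big|t(X_1;W\cup\{(X_2,y_2),(X,y)\})-t(X_1;W)\big| ,$$
and let $\Delta_1^\circ$ be the same supremum restricted to $y_2\in[0,1]$. Define $\Delta_2$ and $\Delta_2^\circ$ symmetrically. All four have second moment at most $\gamma_k$. The variable $\Delta_1$ does not involve $Y_1$, and $\Delta_1^\circ$ involves neither $Y_1$ nor $Y_2$.

Now $a_1\ne0$ forces $Y_1$ to lie in $[0,1]$, within $\Delta_1$ of $[t(X_1;W)+h]$. In particular it forces $\Delta_2=\Delta_2^\circ$. The symmetric statement holds for $a_2$. Since the conditional densities are at most $c$,
$$\mathbb E|a_1a_2|\le4c^2\,\mathbb E[\Delta_1^\circ\Delta_2^\circ],\qquad 
\mathbb E|a_1\bar a_2|\le4c^2\,\mathbb E\big[\Delta_1\,\mathbb E[\Delta_2^\circ|\mathcal G,X_1]\big],\qquad 
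\mathbb E\,\bar a_i^2\le4c^2\,\mathbb E\Delta_i^2 .$$
By Cauchy–Schwarz, each of the four products contributes at most $4c^2\gamma_k$. This proves (4).

Let $\xi=N-G$. Since $\mathbb E(E_i(h)-E_i(0))^2\le c|h|$, the bounds (3) and (4) yield
$$\mathbb E\,\xi(0)^2\le C\Gamma,\qquad \mathbb E\,(\xi(h)-\xi(0))^2\le C\big(|h|/k+\gamma_k\big). \tag{5}$$

*Step 3: calibration.* Steps 1 and 2 also apply with $t(\cdot\,;D_{-i})$ in place of $u_i$, using the one-point sets in (2). They give a function of $D$ alone that estimates $G(0)$ with mean squared error at most $C\Gamma$.

The best such estimator is $\mathbb E[G(0)|D]=\mathbb P[Y\le t(X;D)\mid D]=\tau$. Therefore $\mathbb E(G(0)-\tau)^2\le C\Gamma$. Since $|j/k-\tau|\le2/k$, the variable $V=|N(0)-j/k|$ satisfies $\mathbb EV^2\le C\Gamma$.

*Step 4: the order statistic.* Let $0<h\le h_0$. By (BdD), both $G(h)-G(0)$ and $G(0)-G(-h)$ are at least $h/c$.

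If $\hat q>h$, then $N(h)<j/k$, so either $V$ or $|\xi(h)-\xi(0)|$ is at least $h/(2c)$. The case $\hat q<-h$ is symmetric. By (5),
$$\mathbb P[|\hat q|>h]\le\mathbb P[V\ge h/(2c)]+C\Big(\frac1{kh}+\frac{\gamma_k}{h^2}\Big).$$
Multiply by $2h$ and integrate over $[k^{-1/2},h_0]$. This gives
$$\mathbb E\,(|\hat q|\wedge h_0)^2\le C(k^{-1}+\gamma_k\log k).$$
Moreover, $|(T^{\rm up}_k\wedge1)-t(X;D)|\le|\hat q|\wedge1\le(|\hat q|\wedge h_0)/h_0$.

*Step 5: large responses.* If $\hat q>1$, then at least $k-j+1\ge\alpha k-1$ responses exceed $1$, and $\hat q\le\sum_i|Y_i|/(\alpha k-1)$. Given $\theta$, the responses are independent and each exceeds $1$ with probability at most $\alpha-1/c$. Hence
$$\mathbb E(T_k^{\rm up}-1)_+\le C\,\mathbb P\big[{\rm Bin}(k-1,\alpha-1/c)\ge\alpha k-2\big]\le Ce^{-k/C}.$$

Applying (1) to the predictive law, together with Steps 4 and 5, completes the proof. ∎

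## Appendix B. Concerning very smooth densities

### B.1 Proof of Proposition 5

We need an inequality of Nikolskii type.

**Lemma 11.** *Let $g=\sum_\theta b_\theta\,p_\theta(\cdot|x)$ with $\sum_\theta|b_\theta|\le b$. For all $y$, all $a>0$ and all integers $m\ge1$,*
$$g(y)^2\le\frac{2m}a\int_{y-a}^{y+a}g^2+4m\,b^2c^2(ca)^{2m}.$$

*Proof.* Let $Q$ be the Taylor polynomial of $g$ at $y$, of degree $m-1$. Then $Q(y)=g(y)$, and $|g-Q|\le bc(ca)^m$ on $[y-a,y+a]$. The Legendre polynomials $L_i$ satisfy $(2i+1)L_i(0)^2\le2$. Expanding $Q$ in the rescaled Legendre basis and applying Cauchy–Schwarz gives $Q(y)^2\le(m/a)\int_{y-a}^{y+a}Q^2$. Finally, $Q^2\le2g^2+2(g-Q)^2$. ∎

We use the lemma with $a=1/(ec)$. Condition on $(W,X,X',X'')$, and let $w_\theta$ be the posterior weights. Define
$$q(y',y'')=\sum_\theta w_\theta\,p_\theta(y'|X')\,p_\theta(y''|X''),$$
$$H(y',y'')=\sum_\theta w_\theta\big(F_\theta(t(X;W)|X)-\tau\big)\,p_\theta(y'|X')\,p_\theta(y''|X'').$$
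The function $q\le c^2$ is the conditional density of $(Y',Y'')$.

Let $\delta(y',y'')$ be the change in the prediction at $X$ when $(X',y')$ and $(X'',y'')$ are added to $W$. The updated predictive distribution function takes the value $\tau+H/q$ at $t(X;W)$. By (BdD),
$$|\delta|/c\le|H|/q\le c\,|\delta| .$$
Put $I=\iint H^2/q$. By (1),
$$\mathbb EI\le c^2\,\mathbb E\,\delta(Y',Y'')^2\le C(r_{k-2}-r_k).$$
This already handles the choice $(y',y'')=(Y',Y'')$ in (2). Three cases remain.

*Both responses in $[0,1]$.* Here $q\ge c^{-2}$. Applying Lemma 11 in each variable in turn gives
$$\delta^2\le CH^2\le Cm^2\Big(\iint H^2+e^{-2m}\Big)\le Cm^2(I+e^{-2m}).$$

*One response in $[0,1]$ and the other observed.* By symmetry take $y''=Y''$. Let $q_2$ be the conditional density of $Y''$. Then $q\le cq_2$ everywhere, and $q\ge q_2/c$ when $y'\in[0,1]$. Lemma 11 applies to $g=H(\cdot,Y'')/q_2(Y'')$ with $b=1$, and gives
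$$\sup_{y'\in[0,1]}\delta(y',Y'')^2\le Cm\Big(\int g^2+e^{-2m}\Big).$$
The conditional mean of $\int g^2$ is $\iint H^2/q_2\le cI$.

*One added point.* Repeat the argument without $(X'',Y'')$, and use $r_{k-2}-r_{k-1}\le r_{k-2}-r_k$.

Taking expectations and summing over the cases proves the proposition. ∎

### B.2 Proof of Theorem 6

Projecting $A$ onto $[0,1]$ does not increase its risk, so assume $A\in[0,1]$. Since $A$ may ignore observations, it suffices to treat one even $J\le n/2$ of order $\log^4n$. Steps 1 to 3 are carried out for the larger class $\mathcal P_{2c}$.

*Step 1: one prior.* Fix a prior $\pi$ on a finite subfamily. Propositions 4 and 5, with $m=\lceil\log n\rceil$, give
$$R_\pi(T_k^{\rm up})\le r_k+L(r_{k-2}-r_k)+C/n\qquad(n/2\le k\le n), \tag{6}$$
where $L=C\log^3n$. Put $d_i=r_{n-J}-r_{n-J+2i}$. Then $d_0=0$, and $0\le d_i\le C$ by (1).

Suppose that $L(d_i-d_{i-1})-d_i>1/n$ for all $1\le i\le J/2$. Rearranging,
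$$d_i+1/n>(1-1/L)^{-1}(d_{i-1}+1/n),$$
so $d_{J/2}+1/n\ge e^{J/(2L)}/n$. This is impossible when $J\ge CL\log n$. Hence some $i$ violates the supposed inequality. For $k=n-J+2i$, (6) then gives
$$R_\pi(T_k^{\rm up})\le r_{n-J}+\epsilon\le R_\pi(A)+\epsilon,\qquad \epsilon=C/n .$$

For the variant with $m$ derivatives, take $a=(n\log n)^{-1/(2m)}$ in Lemma 11. Then $\gamma_k\le Ca^{-2}(r_{k-2}-r_k)+Ca^{2m}$, and (6) holds with $L=Ca^{-2}\log n$.

*Step 2: a finite family.* Consider the vectors $(R_{P_\theta}(T)-R_{P_\theta}(A))_\theta$, where $T\ge0$ ranges over valid limits of size $n$ with finite risks. They form a nonempty convex set.

If this set missed the open set $\{v:\max_\theta v_\theta<2\epsilon\}$, a separating hyperplane would provide a prior $\pi$ with $R_\pi(T)\ge R_\pi(A)+2\epsilon$ for all such $T$. This contradicts Step 1. So one valid limit has excess risk below $2\epsilon$ on the whole finite family.

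*Step 3: the whole class.* We use the following compactness theorem for Young measures (Balder, 1984; Castaing et al., 2004). Let $\lambda$ be a $\sigma$-finite measure on $\Omega$ and let $K$ be a compact metric space. Give the Markov kernels from $\Omega$ to $K$ the weakest topology that makes
$$\delta\mapsto\iint f(\omega,t)\,\delta(\omega,dt)\,\lambda(d\omega)$$
continuous whenever $f$ is measurable in $\omega$, continuous in $t$, and $\sup_t|f(\cdot,t)|\in L^1(\lambda)$. This space is compact.

Take $K=[0,\infty]$ and $\lambda=(\mu\otimes{\rm Leb})^n\otimes\mu$, and view randomized limits as kernels. Each $R_P$ is lower semicontinuous, as the supremum over $b$ of the risks for the truncated losses $\rho\wedge b$.

Call a law of the $n+1$ points *dominated* if it has a density with respect to $(\mu\otimes{\rm Leb})^{n+1}$. Coverage under a dominated law is continuous in $\delta$, because integrating the density over $y\le t$ gives a continuous function of $t$.

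By Step 2 and the finite intersection property, some kernel $\delta$ satisfies $R_P(\delta)\le R_P(A)+2\epsilon$ for all $P\in\mathcal P_{2c}$, and has coverage at least $\tau$ under every dominated exchangeable law.

*Step 4: all exchangeable laws.* Let $v(z_1,\dots,z_{n+1})$ be the probability that $\delta$ covers the last response, averaged over all orderings of the points. Then $v\ge\tau$ almost everywhere. Otherwise a dominated exchangeable law carried by the symmetric set $\{v<\tau\}$ would contradict Step 3.

Let $\mathcal N$ be the set of covariate tuples for which $v<\tau$ on a set of responses of positive Lebesgue measure. It is symmetric and $\mu^{n+1}$-null. Define $T=\infty$ when the $n+1$ covariates lie in $\mathcal N$. Otherwise, add independent uniform variables on $[0,n^{-2}]$ to the observed responses and apply $\delta$.

To check validity, perturb the test response in the same way, obtaining $\tilde Y\ge Y$. The perturbed points are exchangeable, and their responses have a density given the covariates. Hence $\mathbb P[Y\le T]\ge\mathbb P[\tilde Y\le T]\ge\tau$.

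To check the risk, let $P\in\mathcal P_c$ and let $\tilde P$ be its perturbed version. For $n\ge C$ we have $\tilde P\in\mathcal P_{2c}$, and (AnD) gives ${\rm TV}(P,\tilde P)\le cn^{-2}$. The loss is $1$-Lipschitz in $y$, and $|\rho(y,A)-\rho(y,0)|\le1$. Therefore
$$R_P(T)\le R_{\tilde P}(\delta)+n^{-2}\le R_{\tilde P}(A)+2\epsilon+n^{-2}\le R_P(A)+C/n .\qquad∎$$

## Appendix C. Concerning the lower bounds

Let $\Phi$ be the standard normal distribution function and put $z=\Phi^{-1}(\tau)$. For Gaussian models and their mixtures, the lower bound in (1) holds, as does the upper bound $C(t'-t)^2$.

### C.1 Proof of Proposition 8

**Lemma 12.** *Fix a Gaussian model. Let $T$ be a limit of size $m$ with coverage at least $\tau$ under all i.i.d. laws. Let $t$ be any limit of size $m$ with $|t|\le|z|+1$, and put $\kappa=\int\Phi(t(x)-f(x))\,P_X(dx)-\tau$. Then*
$$\mathbb E\kappa^2+\mathbb E(|T-t|\wedge1)^2\ge\frac1{C(m+1)}.$$

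*Proof.* Let $\mathbb E'$ denote expectation when all responses are shifted by $\eta=(m+1)^{-1/2}$. Coverage gives $\mathbb E'\Phi(T-f(X)-\eta)\ge\tau$. On the other hand,
$$\Phi(T-f-\eta)\le\Phi(t-f)-\eta/C+(|T-t|\wedge1).$$
Thus $\eta/C\le\mathbb E'[\kappa+(|T-t|\wedge1)]$. The likelihood ratio of the shifted sample has second moment $e^{m\eta^2}\le e$. Cauchy–Schwarz concludes. ∎

Proposition 8 follows from (1) on taking $t=f+z$, for which $\kappa=0$.

### C.2 Proof of Theorem 9

By Proposition 8 we may assume $J\le n/C$. Let $X$ be uniform on $\{1,\dots,d\}$, with $C\le d\le n$. Put $a^2=d/n$ and $f(j)=a\theta_j$, where the prior makes the $\theta_j$ independent uniform signs.

The posterior mean of $\theta_j$ is $b_j=\tanh\big(a\sum_{i:X_i=j}Y_i\big)$. The Bayes limit at $j$ is $t_j=\chi(b_j)$, where $\chi(b)$ solves
$$\tfrac{1+b}2\,\Phi(\chi-a)+\tfrac{1-b}2\,\Phi(\chi+a)=\tau .$$
We have $|\chi-z|\le a$, and implicit differentiation gives $a/C\le\chi'\le Ca$. Writing $T_j$ for the split limit at $j$,
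$$R_\pi(T)-r_n\ge\mathcal E/C,\qquad \mathcal E=\frac1d\sum_j\mathbb E(|T_j-t_j|\wedge2)^2 .$$

*Few calibration points.* Given the covariates, the variables $\Phi(t_j-a\theta_j)-\tau$ are independent, centered and bounded by $Ca$. Hence $\mathbb E\kappa^2\le Ca^2/d=C/n$. Applying Lemma 12 given $(\theta,D_{\rm tr})$ and averaging yields
$$\mathcal E\ge\frac1{C(m+1)}-\frac Cn. \tag{7}$$

*Many calibration points.* Let $\mathcal F$ be generated by $D_{\rm tr}$ and the calibration covariates. Draw two conditionally independent copies of the calibration responses given $\mathcal F$, producing $(T,t)$ and $(T',t')$. The differences $\Delta_j=t_j-t_j'$ are conditionally independent, symmetric and bounded by $2$.

By monotonicity of $\Psi$, either $T_j\le T_j'$ for all $j$, or the reverse holds for all $j$. In the first case, $(\Delta_j)_+\le(|T_j-t_j|\wedge2)+(|T'_j-t'_j|\wedge2)$. In the second case, $(\Delta_j)_-$ obeys the same bound. Therefore
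$$4d\,\mathcal E\ \ge\ \mathbb E\min\Big\{\sum_j(\Delta_j)_+^2,\ \sum_j(\Delta_j)_-^2\Big\}\ \ge\ \frac12\sum_j\mathbb E\Delta_j^2-\frac12\Big(\sum_j\mathbb E\Delta_j^4\Big)^{1/2}.$$

Let $m_j$ be the number of calibration points at $j$, let $S_j$ be the sum of their responses, and put $v_j={\rm Var}(\theta_j|\mathcal F)$. When $m_j\ge1$,
$${\rm Var}(b_j|\mathcal F)\ge\frac{{\rm Cov}(\theta_j,S_j|\mathcal F)^2}{{\rm Var}(S_j|\mathcal F)}\ge\frac{a^2m_jv_j^2}{1+a^2m_j}.$$
The variable $v_j$ is independent of $m_j$. It equals $1-\tanh^2$ of a variable with second moment at most $3$, so $\mathbb Ev_j^2\ge1/C$. Cauchy–Schwarz gives $\mathbb E[m_j/(1+a^2m_j)]\ge m/(3d)$. Thus $\sum_j\mathbb E\Delta_j^2\ge a^4m/C$.

Also, $|\Delta_j|\le Ca^2|S_j-S_j'|$ and $\mathbb ES_j^4\le C\,\mathbb E[m_j^2+a^4m_j^4]\le C(m/d+m^2/d^2)$. Thus $\sum_j\mathbb E\Delta_j^4\le Ca^8(m+m^2/d)$. For $m,d\ge C$ we obtain
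$$\mathcal E\ge\frac{md}{Cn^2}. \tag{8}$$

*Conclusion.* Use (7) if $m\le n/\sqrt d$, and (8) otherwise, noting that $n/\sqrt d\ge\sqrt d$. In both cases $R_\pi(T)-r_n\ge\sqrt d/(Cn)$.

Let $A$ be the Bayes limit of size $n-J$. The sum of the omitted responses at a given $j$ has second moment at most $3J/d$. Hence $r_{n-J}-r_n\le Ca^4J/d=CJd/n^2$.

Choose $d=\lfloor(\epsilon n/(J+\sqrt n))^2\rfloor$ with $\epsilon$ a small constant. Then $R_\pi(T)-R_\pi(A)\ge1/(C(J+\sqrt n))$, and some $\theta$ attains at least this average. ∎

### C.3 Proof of Theorem 10

We use a random code at its decoding threshold, as in the all-or-nothing phenomenon of sparse regression (Reeves et al., 2019). Put $w=\epsilon/(J+1)$ and $\sigma=\sqrt{nw}$, where the small constant $\epsilon$ is chosen last. Until then, constants $C$ do not depend on $\epsilon$. As $n\to\infty$, we have $\sigma\to\infty$ uniformly in $J\le\sqrt n$, and all $o(\cdot)$ terms below are uniform in $J$.

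*Step 1: the family.* The covariate $X=(U_\theta,V_\theta)_{\theta\le M}$ has independent coordinates, with $U_\theta$ uniform on $[-1,1]$ and $V_\theta$ a uniform sign. The prior is uniform on $\{1,\dots,M\}$, and
$$p_\theta(y|X)=1+U_\theta\,g(y)+V_\theta\,e(y),\qquad y\in[0,1].$$

- The function $g$ vanishes outside $B=(\tau,\tau+2w]$. On $B$ it alternates between $\pm1/2$, so quickly that $\int g=0$ and $|\int_0^tg|\le n^{-3}$ for all $t$.
- The function $e$ vanishes on $[\tau-2w,\tau+2w]$. It is constant on each remaining piece of $[0,1]$, with integral $-w$ on the left piece and $w$ on the right piece.

Since $|e|\le Cw$, the densities lie in $[1/2,3/2]$. Under each $P_\theta$, the response is marginally uniform. If $\pi^k$ is the posterior after $k$ observations, the Bayes limit of size $k$ is
$$t=\tau+w\sum_\theta\pi^k_\theta V_\theta+O(n^{-3}). \tag{9}$$

*Step 2: the log-odds of the truth.* By symmetry, expectations involving only the Bayes rule and the true index may be computed under $P_1$. Let $L_\theta$ be the likelihood of $k$ observations, with $n/2\le k\le n$. Put
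$$S_k=\log L_1-\log\sum_{\theta\ge2}L_\theta,\qquad \Lambda(s)=\frac{e^s}{1+e^s},\qquad\text{so that }\pi_1^k=\Lambda(S_k).$$

Let $\mathcal H$ be generated by the sample except for the coordinates $U_1$ of the $N$ observations whose response lies in $B$. Given $\mathcal H$, the variable $S_k$ is a constant plus a sum of $N$ i.i.d. copies of $\log(1+U/2)$, where $U$ has density $(1+u/2)/2$ on $[-1,1]$.

For i.i.d. variables with a bounded density and finite variance, the density of the standardized sum converges uniformly to the normal density (Petrov, 1975, Chapter VII). The event $\mathcal O=\{\sigma^2/2\le N\le4\sigma^2\}$ has probability $1-o(1/\sigma)$. On $\mathcal O$, the conditional density $f$ of $S_k$ therefore satisfies
$$\sup f\le C/\sigma,\qquad \sup_{|s|\le5}|f(s)-f(0)|=o(1/\sigma). \tag{10}$$

We now choose $M$, taking $k=n$. The variable $\log L_1$ has some mean $\ell\ge0$ and variance at most $C\sigma^2$. Fix a constant $K$ with $\mathbb P[|\log L_1-\ell|>K\sigma]\le0.01$, and set $M-1=\lceil10e^{\ell+K\sigma}\rceil$.

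Given the responses, the coordinates of index $1$ have density $L_1$ with respect to the law of those of any other index. Hence, for responses in a set of probability at least $0.98$, each $\theta\ge2$ independently satisfies $L_\theta\ge e^{\ell-K\sigma}$ with probability at least $e^{-\ell-K\sigma}/2$. Moreover, $\mathbb E\sum_{\theta\ge2}L_\theta=M-1$. With Markov's inequality, these facts give $\mathbb P[|S_n|\le C\sigma]\ge0.9$.

Since $\mathbb E\,{\rm Var}(S_n|\mathcal H)\le C\sigma^2$, we get $|\mathbb E[S_n|\mathcal H]|\le C\sigma$ with probability at least $0.8$. The local limit theorem then yields
$$\mathbb E[f(0)\mathbf 1_{\mathcal O}]\ge1/(C\sigma). \tag{11}$$

*Step 3: $J$ observations are worth little.* Bayes' formula gives
$$|\pi^{k+1}_\theta-\pi^k_\theta|\le C\,\pi_\theta^k(1-\pi_\theta^k)\,(|g|+|e|)(Y_{k+1}),$$
and $\int(|g|+|e|)^2\le Cw$. By (10),
$$\mathbb E\sum_\theta(\pi^k_\theta)^2(1-\pi^k_\theta)^2\le\mathbb E[\Lambda(S_k)(1-\Lambda(S_k))]\le C/\sigma .$$
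Together with (1) and (9), this gives $r_k-r_{k+1}\le Cw^3/\sigma$. Therefore
$$r_{n-J}-r_n\le C\epsilon\,w^2/\sigma. \tag{12}$$

*Step 4: the Bayes limit undercovers under an exchangeable tilt.* Fix a nonzero smooth function $\psi$ with values in $[0,1]$ and support in $[2,3]$. Let $\pi^+$ be the posterior given all $n+1$ points, and define the symmetric statistic
$$\Xi=\sum_\theta\pi^+_\theta\,\psi\big(\Lambda^{-1}(\pi_\theta^+)\big).$$
Let $t$ be the Bayes limit of size $n$. Write $S=S_n$, and let $S+\eta$ be the log-odds of index $1$ once the test point is added. Since $\Xi$ is a posterior expectation,
$$\beta:=\mathbb E\big[\Xi\,(\tau-\mathbf 1\{Y\le t\})\big]=\mathbb E_{P_1}\big[\psi(S+\eta)(\tau-\mathbf 1\{Y\le t\})\big].$$
Here
$$\eta=\log p_1(Y|X)-\log\sum_{\theta\ge2}\omega_\theta\,p_\theta(Y|X),$$
where the normalized weights $\omega_\theta\propto L_\theta$ are $\mathcal H$-measurable. Thus $S$ is independent of $(X,Y,\eta)$ given $\mathcal H$. Also $|\eta|\le\log3$ and $\mathbb E[|\eta|\mid\mathcal H]\le Cw$. We claim that
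$$\beta\ge w/(C\sigma). \tag{13}$$

Split $\tau-\mathbf 1\{Y\le t\}$ into $\tau-\mathbf 1\{Y\le\tau\}$ and $\mathbf 1\{Y\le\tau\}-\mathbf 1\{Y\le t\}$.

The first part is centered and independent of the sample, so in its contribution we may replace $\psi(S+\eta)$ by $\psi(S+\eta)-\psi(S)$. This difference has Lebesgue integral zero in $S$ and $L^1$ norm at most $C|\eta|$. By (10), the contribution is $o(w/\sigma)$.

In the second part, drop the error in (9), at a cost of $O(n^{-3})$. Then $t=\tau+w\nu(S)$, where
$$\nu(s)=\Lambda(s)V_1+(1-\Lambda(s))\sum_{\theta\ge2}\omega_\theta V_\theta .$$
Only $|Y-\tau|\le w$ contributes. Restricting to $\mathcal O$ and replacing $f$ by $f(0)$ therefore costs $o(w/\sigma)$.

In this range of $Y$, the $V_\theta$ are uniform signs independent of $(Y,\eta)$. For $s\ge0$, the sign of $\nu(s)$ is that of $V_1$, so $\mathbb E[\nu(s)_\pm|\mathcal H]=\Lambda(s)/2$. Only $s\ge2-\log3>0$ matters. For $Y\le\tau$ in this range, $\eta=0$. For $Y\in B$, the conditional law of $\eta$ does not depend on $Y$. Integrating over $Y$ and shifting $s$ gives
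$$\beta=\frac w2\,\mathbb E\Big[\mathbf 1_{\mathcal O}f(0)\int\psi(s)\Big(\Lambda(s)-\mathbb E[\Lambda(s-\eta)\mid\mathcal H,Y\in B]\Big)ds\Big]+o(w/\sigma).$$

Given $\mathcal H$ and a value of $Y$ in $B$, the variable $e^{-\eta}$ is a product of two independent variables of mean one. One of them is $1/p_1(Y|X)$, whose variance is a positive absolute constant. So $e^{-\eta}$ has mean one and variance at least $1/C$.

Finally, $\Lambda(s-\eta)$ is a strongly concave function of $e^{-\eta}\in[1/3,3]$, uniformly in $s\in[2,3]$. The inner integral is thus at least $1/C$, and (11) proves (13).

*Step 5: the cost of validity.* Reweighting the law of the $n+1$ points by $\Xi$ preserves exchangeability. Every valid $T$ therefore satisfies $\mathbb E[\Xi(\mathbf 1\{Y\le T\}-\tau)]\ge0$.

If $\Xi>0$, then some index has log-odds in $[0,5]$ under $\pi^n$. Call this event $\mathcal K$. That index has posterior probability at least $1/2$, so (10) gives $\mathbb P[\mathcal K]\le2\,\mathbb P[S\in[0,5]]\le C/\sigma$. Hence
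$$\beta\le\mathbb E[\Xi\,\mathbf 1\{t<Y\le T\}]\le\tfrac32\,\mathbb E[\mathbf 1_{\mathcal K}(|T-t|\wedge1)]\le C\sigma^{-1/2}\big(R_\pi(T)-r_n\big)^{1/2},$$
where the last step uses Cauchy–Schwarz and (1). By (13), $R_\pi(T)-r_n\ge w^2/(C\sigma)$.

Let $A$ be the Bayes limit of size $n-J$, and choose $\epsilon$ so small that (12) is at most half of this bound. Then
$$R_\pi(T)-R_\pi(A)\ge\frac{w^{3/2}}{C\sqrt n},$$
and some member of the family attains at least this average. ∎

## References

- E. J. Balder. A general approach to lower semicontinuity and lower closure in optimal control theory. *SIAM J. Control Optim.*, 1984.
- R. F. Barber, E. J. Candès, A. Ramdas, R. J. Tibshirani. Predictive inference with the jackknife+. *Ann. Statist.*, 2021.
- P. Bayle, A. Bayle, L. Janson, L. Mackey. Cross-validation confidence intervals for test error. *NeurIPS*, 2020.
- E. Burnaev, V. Vovk. Efficiency of conformalized ridge regression. *COLT*, 2014.
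- C. Castaing, P. Raynaud de Fitte, M. Valadier. *Young Measures on Topological Spaces*. Kluwer, 2004.
- S. Das, B. Yaghooti, T. A. Kuffner, S. N. Lahiri. On optimal data splitting for split conformal prediction. arXiv:2606.31600, 2026.
- T. Gneiting, A. E. Raftery. Strictly proper scoring rules, prediction, and estimation. *JASA*, 2007.
- P. Hoff. Bayes-optimal prediction with frequentist coverage control. *Bernoulli*, 2023.
- L. Le Cam. An extension of Wald's theory of statistical decision functions. *Ann. Math. Statist.*, 1955.
- K. Lee, Y. Zhang. Leave-one-out stable conformal prediction. arXiv:2504.12189, 2025.
- J. Lei, M. G'Sell, A. Rinaldo, R. J. Tibshirani, L. Wasserman. Distribution-free predictive inference for regression. *JASA*, 2018.
- E. Ndiaye. Stable conformal prediction sets. *ICML*, 2022.
- H. Papadopoulos, K. Proedrou, V. Vovk, A. Gammerman. Inductive confidence machines for regression. *ECML*, 2002.
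- V. V. Petrov. *Sums of Independent Random Variables*. Springer, 1975.
- D. L. Razafindrakoto, A. Celisse, J. Lacaille. Approximate full-conformal prediction in an RKHS. arXiv:2601.13102, 2026.
- G. Reeves, J. Xu, I. Zadik. The all-or-nothing phenomenon in sparse linear regression. *COLT*, 2019.
- W. H. Rogers, T. J. Wagner. A finite sample distribution-free performance bound for local discrimination rules. *Ann. Statist.*, 1978.
- R. J. Tibshirani, R. F. Barber, A. Ramdas. Conformal prediction through the lens of hypothesis testing: universality, impossibility, and optimality. arXiv:2608.27310, 2026.
- V. Vovk, A. Gammerman, G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.
- A. Wald. *Statistical Decision Functions*. Wiley, 1950.
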